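# Perpetual partner switching in coevolutionary networks of reinforcement-learning agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Kianercy and Galstyan, Q-learning agents choose both their partners and their actions in a symmetric two-action game, and an unreciprocated link earns an isolation payoff. We ask whether such a network has to come to rest, and prove that it does not. Consider a prisoner's dilemma in which the gain from defecting against a cooperator is at most eight times the gain against a defector. Suppose that isolation pays more than mutual defection but less than random play. Then, for three agents and every sufficiently small positive exploration rate, all rest points are unstable and almost no trajectory converges. Both ends of this window are sharp. For every prisoner's dilemma and every odd number of agents, we also construct an exponentially stable limit cycle, provided that isolation is only slightly better than mutual defection and exploration is sufficiently weak. On this cycle the agents take turns in brief encounters, and we find the limiting period explicitly.

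## I. INTRODUCTION

In an adaptive network, the behavior of the nodes and the links between them change together. Kianercy and Galstyan [1], building on Ref. [2], described this process by coupled replicator equations for reinforcement-learning agents. A game takes place only when two agents choose each other. Otherwise the agent receives an isolation payoff. The learning outcomes studied in Ref. [1] are all rest points. They include star motifs, the uniform network at high exploration, and a cyclic network of unreciprocated links. The last of these appears without exploration when isolation beats the equilibrium payoff.

There are good reasons to expect convergence. Two Boltzmann Q-learners in a two-action game always converge [3]. If the links are frozen, or if all actions are frozen at a common value, the remaining dynamics is learning in a potential game and has a Lyapunov function [4]. Related models of reinforced links also lead to pairs and stars [5,6].

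Oscillations are known in neighboring settings. They occur for learners with three actions [7], in cyclic three-player games [8], and in populations with a third, nonparticipating strategy [9]. They have been found by simulation and moment closure in adaptive networks [10,11], and for incremental Q-learning with discounting [12]. For fixed networks, Ref. [13] gives exploration rates that guarantee convergence, together with numerical examples of cycles. A recent analysis of learning with partner selection treats prescribed selection rules [14]. We know of no earlier proof of nonconvergence for the equations of Ref. [1].

Here we show that the isolation payoff and weak exploration together can keep the network in motion forever. An agent who is not playing forgets why it defects and drifts toward random play. This makes it an attractive partner, so one of its links is reciprocated. Both partners then relearn to defect, and the link is dropped. We prove that this feedback can destabilize every rest point of three agents (Theorem 1), and that it can sustain a stable cycle for any odd number of agents (Theorem 2).

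Section II recalls the model. Section III treats rest points, and Sec. IV constructs the limit cycles. Section V discusses the results and their limitations. The technical estimates are in the appendices.

## II. CO-EVOLVING NETWORKS WITH AN ISOLATION PAYOFF

There are $n\ge3$ agents. Agent $x$ chooses partner $y\ne x$ with probability $c_{xy}$ and action 1 with probability $p_x$. The game has payoffs $b_{ij}$, and the isolation payoff is $I$. Only the differences $a_{ij}=b_{ij}-I$ matter. (In the parametrization $a_{ij}=b_{ij}+C_I$ of Ref. [1], $I=-C_I$.) Put

$$a=a_{11}-a_{12}-a_{21}+a_{22},\qquad b=a_{12}-a_{22},\qquad d=a_{21}-a_{22}.$$

These three numbers do not depend on $I$. The net payoff of strategy $p$ against $q$, and the advantage of action 2 against $q$, are

$$r(p,q)=apq+bp+dq+a_{22},\qquad k(q)=-(aq+b).$$

At exploration rate $T>0$ the learning equations of Ref. [1] read

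$$\frac{1}{p_x(1-p_x)}\frac{dp_x}{dt}=-\sum_y k(p_y)c_{xy}c_{yx}+T\ln\frac{1-p_x}{p_x},\tag{1}$$

$$\frac1{c_{xy}}\frac{dc_{xy}}{dt}=c_{yx}r(p_x,p_y)-\sum_z c_{xz}c_{zx}r(p_x,p_z)+T\sum_z c_{xz}\ln\frac{c_{xz}}{c_{xy}}.\tag{2}$$

Write $p_x=1/(1+e^{\theta_x})$ and $c_{xy}=e^{Q_{xy}/T}/\sum_z e^{Q_{xz}/T}$. With a dot denoting the derivative in $\tau=Tt$, Eqs. (1) and (2) follow from

$$\dot\theta_x=\frac1T\sum_y k(p_y)c_{xy}c_{yx}-\theta_x,\qquad \dot Q_{xy}=c_{yx}r(p_x,p_y)-Q_{xy}.\tag{3}$$

The only extra variables in Eq. (3) are the row means of $Q$. They relax at unit rate and do not feed back. Rest points, periodic orbits and their stability therefore agree in the two descriptions.

We consider only initial conditions with all probabilities in $(0,1)$. Solutions of Eq. (3) are bounded, so such trajectories stay away from the boundary. Accordingly, "rest point" always means an interior one.

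In a prisoner's dilemma (PD), action 2 is defection and $b_{21}>b_{11}>b_{22}>b_{12}$. In particular $k>0$ on $[0,1]$ and $b<0<d$.

## III. REST POINTS UNDER WEAK EXPLORATION

Assume that the game is nondegenerate, meaning $k(0)k(1)\neq0$. Let $v_N$ be the largest net payoff that either player receives in a pure Nash equilibrium (NE) of the two-player game. Let $v_R=r(\tfrac12,\tfrac12)$ be the net payoff of random play.

**Theorem 1.**

*(i) If $v_N>0$ or $v_R<0$, then for every $n\ge3$ and all sufficiently small $T>0$ there is a linearly stable rest point.*

*(ii) If $v_N<0<v_R$, the game has a dominant action. Label it 2, and suppose that*

$$b_{21}-b_{11}\le 8\,(b_{22}-b_{12}).\tag{4}$$

*Then for $n=3$ and all sufficiently small $T>0$, the Jacobian at every rest point has an eigenvalue with positive real part. The initial conditions whose trajectories converge form a set of Lebesgue measure zero.*

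For the standard PD $(b_{11},b_{12},b_{21},b_{22})=(3,0,5,1)$, the window in (ii) is $1<I<9/4$. Part (i) is proved in Appendix A. The rest of this section proves part (ii).

### A. Limiting network configurations

In a game with no dominant action, the best reply to each action is part of a pure NE. No entry $a_{ij}$ then exceeds $v_N$, so $v_R\le v_N$. Hence $v_N<0<v_R$ forces a dominant action.

We thus have $k>0$ and $a_{22}=-\epsilon<0$. Every rest point has $\theta_x>0$, that is, $p_x<\frac12$.

The function $r(p,q)$ decreases in $p$. For $p\in[0,\frac12]$ it follows that $r(p,0)<0<r(p,\frac12)$. So $r(p,\cdot)$ is increasing and has a unique zero $\phi(p)\in(0,\frac12)$, and $\phi$ is strictly increasing. The polynomial $r(p,p)$ has degree at most two and changes sign on $[0,\frac12]$, so it has exactly one zero $p^*$ there. We have $\phi(p^*)=p^*$, and $\phi(p)>p$ for $p<p^*$.

It suffices to show that any sequence of rest points with $T\to0$ has a subsequence of linearly unstable ones. Pass to a subsequence on which $(c,p)$ converges. Call a pair *mutual* if $c_{xy}c_{yx}>0$ in the limit. By Eq. (3), both members of a mutual pair have $p=0$ in the limit. Also, for distinct $x,y,z$, the limit satisfies

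$$c_{xy}>0\ \Longrightarrow\ c_{yx}r(p_x,p_y)\ge c_{zx}r(p_x,p_z).\tag{5}$$

*Exactly one mutual pair.* Let it be $\{x,y\}$. The left side of the inequality in (5) is $-\epsilon c_{yx}<0$, so $c_{zx}>0$. Likewise $c_{zy}>0$. These two pairs are not mutual, so $c_{xy}=c_{yx}=1$. Now (5) gives $-\epsilon\ge c_{zx}r(0,p_z)\ge-\epsilon c_{zx}$, whence $c_{zx}=1$. Likewise $c_{zy}=1$, which is impossible.

*Two or three mutual pairs.* All $p_x$ vanish in the limit. Number the agents modulo 3 and put $m_x=c_{x,x+1}-c_{x,x-1}$. By (5), $m_x$ equals the sign of $m_{x-1}+m_{x+1}$ whenever that sum is nonzero.

If $m_x=1$, then $m_y+m_z\ge0$. Either $m_z>-1$, so that $m_x+m_z>0$, or $m_z=-1$. In both cases $m_y=1$, and similarly $m_z=1$. This leaves no mutual pair. The same holds for $m_x=-1$. Hence all three sums vanish and the limiting network is uniform.

Use the coordinates $\ln(c_{x,x+1}/c_{x,x-1})$ and $\theta_x$, and multiply the Jacobian by $T$. Its $\theta$ columns tend to zero because $p_x\to0$, and the other entries converge. The limiting link block has zero diagonal and off-diagonal entries $\epsilon/4$. It has the eigenvalue $\epsilon/2>0$, so these rest points are unstable.

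*No mutual pair.* Each agent has an outgoing link and each pair carries at most one. The limit is therefore cyclic, say $c_{x,x+1}=1$. We treat this case next.

### B. Instability of the cyclic network

Put $\delta_x=c_{x,x-1}\to0$, and define

$$u_x=\ln\frac{\delta_x}{1-\delta_x},\qquad W_x=\frac{\delta_x(1-\delta_{x-1})}{T}.$$

Equation (3) becomes

$$T\dot u_x=(1-\delta_{x-1})\,r(p_x,p_{x-1})-\delta_{x+1}\,r(p_x,p_{x+1})-Tu_x,\tag{6}$$

$$\dot\theta_x=k(p_{x-1})W_x+k(p_{x+1})W_{x+1}-\theta_x.\tag{7}$$

Pass to a further subsequence on which each $W_x$ converges in $[0,\infty]$. By Eq. (6), the limit satisfies $r(p_x,p_{x-1})\le0$. Equality holds if $\lim W_x>0$, because then $Tu_x\to0$.

Choose $x$ so that $p_{x-1}$ is the largest limiting probability. Then $r(p_{x-1},p_{x-1})\le r(p_x,p_{x-1})\le0$, so all limiting probabilities are at most $p^*<\frac12$. By Eq. (7), at least two of the $W_x$ have positive limits, say $W_1$ and $W_2$. Thus $p_1=\phi(p_2)$ and $p_0=\phi(p_1)$.

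Suppose that $p_2<p^*$. Then $p_2<p_1<p_0<p^*$, so $r(p_0,p_2)<0$ and $W_0\to0$. Since $p_1>0$, Eq. (7) shows that $W_1$ and $W_2$ have finite limits, and

$$\theta_0=k(p_1)W_1,\qquad\theta_2=k(p_1)W_2,\qquad\theta_1=k(p_0)W_1+k(p_2)W_2 .$$

Define $f(\theta)=\theta\,k(p(\theta))$, where $p(\theta)=1/(1+e^\theta)$. We obtain

$$f(\theta_1)=f(\theta_0)+f(\theta_2),\qquad 0<\theta_0<\theta_1<\theta_2.\tag{8}$$

But $f$ is positive and increasing on $(0,\infty)$. This is clear if $a\ge0$. If $a<0$, condition (4) says that $|a|\le7|b|$, and

$$(\theta p)'=p(1-p)(1+e^{-\theta}-\theta)\ge-e^{-2}.$$

Hence $f'=|b|+|a|(\theta p)'\ge|b|(1-7e^{-2})>0$. This contradicts Eq. (8).

Therefore all $p_x\to p^*$. Equation (7) then gives $W_x\to\theta^*/[2k(p^*)]$, where $p(\theta^*)=p^*$. In particular $\delta_x=O(T)$, so both diagonal blocks of the Jacobian $J$ of Eqs. (6) and (7) are bounded. In the coordinates $(\sqrt T u,\theta)$,

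$$\sqrt T J\to\begin{pmatrix}0&K\\N&0\end{pmatrix},$$

where

$$(Kv)_x=-p^*(1-p^*)(r_1v_x+r_2v_{x-1}),\qquad (Nv)_x=\tfrac12\theta^*(v_x+v_{x+1}).$$

Here $r_1<0<r_2$ are the partial derivatives of $r$ at $(p^*,p^*)$. The Fourier mode $v_x=\omega^x$, with $\omega=e^{2\pi i/3}$, gives two eigenvalues $\pm\mu$ satisfying

$$\mu^2=-\tfrac12\theta^*p^*(1-p^*)\,(r_1+r_2\bar\omega)(1+\omega).$$

The product of the last two factors has imaginary part $\frac{\sqrt3}{2}(r_1-r_2)\ne0$. So $\mu^2$ is not real, and one of $\pm\mu$ has positive real part. These rest points are also unstable.

Finally, we use a consequence of the center-stable manifold theorem [15]. For a $C^1$ map with everywhere invertible derivative, the points that converge to fixed points having a multiplier of modulus greater than one form a null set. Applying this to the time-one map in logit coordinates completes the proof of (ii). ∎

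## IV. LIMIT CYCLES

We now describe one thing that the agents can do instead of settling. Let $n=2h+1$, and number the agents modulo $n$. Assume only that $b<0<d$, which holds in every PD. Put $\kappa=-b$ and $\gamma=\kappa/d$. Let $\rho>1$ be the positive root of

$$\rho^{\,n}=\gamma\rho^{\,h+1}+\rho^{\,h}+1,\qquad\text{and put}\qquad g^*=\frac{\rho^n-1}{1+\rho^h}.\tag{9}$$

**Theorem 2.** *Fix an odd $n\ge3$ and a game with $b<0<d$. There is an $\epsilon_0>0$ with the following property. If $\epsilon=I-b_{22}\in(0,\epsilon_0)$ and $0<T<T_0(\epsilon)$, then Eqs. (1) and (2) have an exponentially stable nonconstant periodic orbit. On this orbit:*

*(a) Agent $x+1$ repeats the behavior of agent $x$ with a delay of one $n$th of the period $t_{\rm per}$, and*

$$\lim_{\epsilon\to0}\lim_{T\to0}T\,t_{\rm per}=n\ln\rho .$$

*(b) In the same double limit, $c_{x,x-i}\to1/h$ uniformly in time for $1\le i\le h$.*

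*(c) Agent $x-h$ reciprocates the link from $x$ in short bursts. As $T\to0$, the weight $c_{x-h,x}$ exceeds any fixed positive level for a vanishing fraction of the period. Its maximum tends to a positive limit, which is asymptotic to $(g^*/\kappa)\,\epsilon\ln(1/\epsilon)$ as $\epsilon\to0$.*

For three agents playing the PD $(3,0,4,2)$ of Ref. [3], we have $\gamma=1$, and $\rho\approx1.839$ is the tribonacci constant. The theorem also covers the coordination game of Ref. [1], which has $a=5$, $b=-2$ and $d=1$. There $\rho\approx2.547$ for $n=3$.

The proof takes two successive limits. The second one can be solved exactly.

### A. Flights and encounters

Draw an arc $x\to y$ when $y\in\{x-1,\dots,x-h\}$. Every pair of agents carries exactly one arc. Define $L$ by $Le^L=d/\epsilon$, and use the coordinates

$$\xi_x=\frac{\theta_x}{L},\qquad S_{xy}=\frac{Q_{xy}}{T},\qquad V_{xy}=-\frac{hQ_{yx}}{\epsilon}\qquad(x\to y).$$

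The variable $V_{xy}$ measures the reluctance of $y$ to reciprocate. We also write

$$Z_x=\sum_{z:\,x\to z}e^{S_{xz}},\qquad \pi_{xy}=\frac{e^{S_{xy}}}{Z_x},\qquad P_x=\frac{d\,p_x}{\epsilon}.$$

While all $V_{xy}>0$, the reverse links are exponentially small in $1/T$. Dropping them gives the *flight* equations

$$\dot\xi=-\xi,\qquad\dot S=-S,\qquad \dot V_{xy}=h\pi_{xy}\Big[1-P_x+\frac{k(p_x)}{d}P_y\Big]-V_{xy}.\tag{10}$$

The bracket equals $-r(p_y,p_x)/\epsilon$.

When some $V_{xy}$ reaches zero, an *encounter* takes place. It takes no time on the scale $\tau$. It changes only $\theta_x$, $\theta_y$ and $S_{xy}$, according to

$$\frac{d\theta_x}{d\sigma}=k(p_y),\quad\frac{d\theta_y}{d\sigma}=k(p_x),\quad\frac{dS_{xy}}{d\sigma}=\frac{r(p_x,p_y)}{\pi_{xy}},\quad\frac{dH}{d\sigma}=r(p_y,p_x).\tag{11}$$

The auxiliary variable $H$ starts at zero, and the encounter ends when $H$ first returns to zero. Call the encounter *regular* if it does end, with $r(p_y,p_x)>0$ at its start and $r(p_y,p_x)<0$ at its end.

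Let $\Sigma=\{\xi_0=\sqrt\rho\}$ and $\Sigma'=\{\xi_1=\sqrt\rho\}$. Follow an orbit from $\Sigma$ to $\Sigma'$, and then relabel the agents by $x\mapsto x-1$. This defines a local map of $\Sigma$ into itself. We call it $\Phi_{\epsilon,T}$ for Eq. (3), and $\Phi_\epsilon$ for Eqs. (10) and (11).

**Lemma 1.** *Fix $\epsilon$. Suppose that an orbit of Eqs. (10) and (11) goes from $\Sigma$ to $\Sigma'$ with exactly one encounter, that this encounter is regular, and that no $V$ vanishes otherwise. Then $\Phi_{\epsilon,T}\to\Phi_\epsilon$ in $C^1$ near its starting point as $T\to0$, and the transit times converge. The reverse link $c_{yx}$ tends to $1-e^{-H}$ during the encounter. All reverse links tend to zero during the flights.*

### B. The pulse system

As $\epsilon\to0$, the quantity $P_x=Le^{L(1-\xi_x)}(1-p_x)$ becomes a sharp pulse at $\xi_x=1$. The result is a system of pulse-coupled oscillators, in the spirit of Ref. [16]. Between pulses,

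$$\dot\xi=-\xi,\qquad\dot S=-S,\qquad\dot V_{xy}=h\pi_{xy}-V_{xy}.\tag{12}$$

When $\xi_x$ reaches 1, agent $x$ *fires*. Put $y=x-h$ and $g=V_{xy}/(h\pi_{xy})$. The firing has three effects:

- $\xi_x$ and $\xi_y$ increase by $g$.
- $V_{xz}$ decreases by $gh\pi_{xz}$ for each arc $x\to z$.
- $V_{zx}$ increases by $\gamma gh\pi_{zx}$ for each arc $z\to x$.

We use this rule only where $V_{xy}$ is the sole variable that it brings to zero. Let $\Phi$ be the corresponding map of $\Sigma$.

This system has an explicit periodic solution with $S=0$. Let agent $x$ fire at the times $\tau=j\ln\rho$ with $j\equiv x \pmod n$. Let $F_x$ be reset to $F^*=\rho^n/(1+\rho^h)$ at those times, and obey $\dot F_x=-F_x$ in between. Each jump of $F_x$ has size $F^*(1-\rho^{-n})=g^*$. Set

$$\xi_x=F_x+F_{x+h},\qquad V_{xy}=1-F_x+\gamma F_y.\tag{13}$$

These functions satisfy Eq. (12) and have the required jumps. Two further checks are needed.

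First, $\xi_x$ has two local minima per period. Just before $x$ fires, it equals $F^*(\rho^{-n}+\rho^{-h-1})=1$. Just before $x+h$ fires, it equals $(\rho^{h+1}+1)/(\rho^h+1)>1$. So each agent fires exactly when prescribed.

Second, just after $x$ fires, Eq. (9) gives

$$V_{x,x-i}=\gamma F^*(\rho^{-i}-\rho^{-h}).$$

This is zero for $i=h$ and positive for $i<h$. Until $x$ fires again, $V_{x,x-i}$ relaxes toward 1 and jumps only upward, so it stays positive.

The state $X^*$ at $\tau=-\frac12\ln\rho$ lies in $\Sigma$ and is a fixed point of $\Phi$.

**Lemma 2.** *All eigenvalues of $D\Phi(X^*)$ lie inside the unit circle.*

*Proof.* The map $\Phi$ permutes the entries of $S$ and multiplies them by $e^{-\Delta\tau}$, where $\Delta\tau$ is the transit time. Thus $D\Phi(X^*)$ is block triangular, and its $S$ block has spectral radius $1/\rho$. It remains to treat the invariant set $S=0$.

There the quantities $A_x=e^\tau\xi_x$ and $B_{xy}=e^\tau(V_{xy}-1)$ are constant between firings. Let the $j$th firing, by agent $j$ modulo $n$, occur at time $\tau_j$ and have size $g_j$. Put $E_j=e^{\tau_j}$ and $Y_j=g_jE_j$. In terms of the values just before this firing,

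$$E_j=A_j,\qquad Y_j=A_j+B_{j,j-h}.$$

The firing adds $Y_j$ to $A_j$ and to $A_{j-h}$. It subtracts $Y_j$ from each $B_{jz}$ and adds $\gamma Y_j$ to each $B_{zj}$.

A firing followed by relabeling is therefore a linear map $M$ of $(A,B)$. On $\Sigma$ we have $e^\tau=A_0/\sqrt\rho$, so $\Phi$ is the projectivization of $M$. The solution (13) is an eigenvector of $M$ with eigenvalue $\rho$.

Iterate $M$ from an arbitrary vector. Just after firing $j-n$, we have $A_j=E_{j-n}+Y_{j-n}$ and $B_{j,j-h}=-E_{j-n}$. Before firing $j$, the first changes only at firing $j-h-1$, and the second only at firing $j-h$. Hence, for $j\ge n$,

$$E_j=E_{j-n}+Y_{j-n}+Y_{j-h-1},\qquad Y_j=E_j-E_{j-n}+\gamma Y_{j-h}.$$

Eliminating $E$ gives

$$Y_j=\gamma Y_{j-h}+Y_{j-h-1}+Y_{j-n}.\tag{14}$$

The characteristic equation of (14) is Eq. (9), and its positive root $\rho$ is simple. The coefficients in (14) are nonnegative, and the lags $h+1$ and $n$ are coprime. By the triangle inequality, every other root has modulus less than some $\nu\in(1,\rho)$.

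After subtracting a suitable multiple of the eigenvector, we therefore have $Y_j=O(\nu^j)$. Each coordinate changes at step $j$ by a bounded multiple of $Y_j$, so the whole vector is $O(\nu^j)$. Thus $\rho$ is an algebraically simple eigenvalue of $M$, and all the others have modulus at most $\nu$. The multipliers of the projectivization are these other eigenvalues divided by $\rho$. ∎

### C. Persistence of the cycle

**Lemma 3.** *There is a neighborhood $U$ of $X^*$ in $\Sigma$ such that, for small $\epsilon$, every orbit of Eqs. (10) and (11) starting in $U$ satisfies the hypotheses of Lemma 1. Its encounter is on the arc $0\to-h$. As $\epsilon\to0$, we have $\Phi_\epsilon\to\Phi$ in $C^1(U)$, and the transit times converge. Moreover, $\kappa\max H/(\epsilon L)$ tends uniformly to the pulse size $g$.*

Lemmas 1 and 3 are proved in Appendices B and C.

*Proof of Theorem 2.* A fixed point with all multipliers inside the unit circle persists under $C^1$-small perturbations. By Lemmas 2 and 3, $\Phi_\epsilon$ has such a fixed point for small $\epsilon$, and it tends to $X^*$. By Lemma 1, $\Phi_{\epsilon,T}$ has one for $T<T_0(\epsilon)$.

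Equation (3) is invariant under relabeling, so $\Phi_{\epsilon,T}^{\,n}$ is a Poincaré return map. The fixed point thus gives an exponentially stable periodic orbit with the symmetry in (a). The transit time tends to $\ln\rho$, which gives the period. In the double limit $S\to0$ and $\max H\to0$, which gives (b). Part (c) follows from Lemmas 1 and 3, since $L\sim\ln(1/\epsilon)$. ∎

The bursts in Theorem 2 are weak when $\epsilon$ is small and the game is fixed. They can also involve almost the whole weight of a link.

**Corollary.** *For every $\delta>0$ there are a PD with $a=0$ and an isolation payoff with the following property. For $n=3$ and all small $T>0$, there is a stable limit cycle on which each of the three products $c_{xy}c_{yx}$ takes values below $\delta$ and above $1-\delta$.*

*Proof.* Fix $d>0$ and $a=0$, so that $k\equiv\gamma d$. For $h=1$ we have $\pi_{xy}=1$, and the dynamics of $(\xi,V)$ does not involve $S$. With encounters written as in Eq. (C1), this dynamics depends smoothly on $\gamma$, including at $\gamma=0$.

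The proofs of Lemmas 2 and 3 apply to $(\xi,V)$ at $\gamma=0$, since positivity of $\gamma$ was needed only for the arcs with $i<h$. Fix a small $\epsilon$ that gives an attracting fixed point at $\gamma=0$. This point persists for small $\gamma>0$.

The variables $S$ obey an affine contraction driven by $(\xi,V)$. So $\Phi_\epsilon$ has an attracting fixed point, and Lemma 1 applies. As $\gamma\to0$, the quantity $\kappa\max H/(\epsilon L)$ has a positive limit, so $\max H\to\infty$. The peak value $1-e^{-\max H}$ therefore tends to 1. ∎

## V. DISCUSSION

Without exploration, agents who prefer isolation to mutual defection can rest in a network of unreciprocated links. Under the conditions of Theorem 1(ii), arbitrarily weak exploration destabilizes this outcome for three agents and leaves no stable rest point in its place. The payoff of random play, which has no role at $T=0$, decides whether this happens. In the cycles of Theorem 2, the exploration term acts as a forgetting rate and sets the period, which is of order $1/T$.

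The two theorems have different scopes. Theorem 1(ii) excludes convergence from almost every initial condition, but only for three agents and under condition (4). We used that condition only to exclude Eq. (8), and we do not claim that it can be dropped. Theorem 2 covers every odd $n$, but it is local and requires an isolation payoff close to $b_{22}$. Its cycles can coexist with stable rest points, as they do in the coordination game of Ref. [1] by Theorem 1(i). The thresholds $\epsilon_0$ and $T_0$ are not explicit.

The construction uses a network in which every pair carries one arc and all agents have the same number of outgoing arcs. Such a network exists only for odd $n$. We have not treated even $n$, or identified the attractors in the rest of the three-agent window.

## APPENDIX A: STABLE REST POINTS OUTSIDE THE WINDOW

We prove Theorem 1(i). In each of the two cases we find coordinates in which Eq. (3) converges in $C^1$, near a given point, as $T\to0$. The limiting field vanishes at that point and has a triangular Jacobian with all eigenvalues equal to $-1$. The implicit function theorem then gives a stable rest point for small $T$.

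*Case $v_R<0$.* Orient all pairs so that each agent $x$ has $n_x\ge1$ outgoing arcs. For $x\to y$, define $S_{xy}$ and $\pi_{xy}$ as in Sec. IV A. Near the point $S=0$, $\theta=0$, $Q_{yx}=v_R/n_x$, every reverse link is exponentially small. The limiting field is

$$\dot S=-S,\qquad\dot\theta=-\theta,\qquad\dot Q_{yx}=\pi_{xy}r(p_y,p_x)-Q_{yx}.$$

*Case $v_N>0$.* Choose a pure NE $(\bar p,\bar q)$ with $r(\bar q,\bar p)>0$. It is strict because the game is nondegenerate. Let agent 0 be the center of a star and play $\bar p$, while the leaves $y,z,\dots$ play $\bar q$. Put

$$D_x=T\theta_x,\qquad S_y=\frac{Q_{0y}-r(\bar p,\bar q)}{T},\qquad \pi_y=\frac{e^{S_y}}{\sum_ze^{S_z}}.$$

The limiting field is

$$\dot S=-S,\qquad \dot Q_{y0}=\pi_yr(\bar q,\bar p)-Q_{y0},\qquad\dot Q_{yz}=-Q_{yz},$$

$$\dot D_0=k(\bar q)-D_0,\qquad\dot D_y=\pi_yk(\bar p)-D_y .$$

At its rest point, $Q_{y0}>0=Q_{yz}$. Strictness of the NE gives each $D_x$ the sign that selects the assigned action. Near this point, the omitted terms and their derivatives are therefore exponentially small. ∎

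## APPENDIX B: THE LIMIT OF WEAK EXPLORATION

Both limits rest on one change of variables. The approach is related to the regularization of discontinuous vector fields [17] and to smooth approximations of billiards [18].

For $\eta>0$, define $u$ as a function of $\chi$ by $\chi=e^u+\eta u$, and put

$$\alpha_\eta(\chi)=(\alpha_1,\alpha_2,\lambda)=\Big(e^u,\ \eta u,\ \frac{e^u}{e^u+\eta}\Big).$$

Let $\alpha_0(\chi)=(0,\chi,0)$ for $\chi<0$, and $\alpha_0(\chi)=(\chi,0,1)$ for $\chi>0$.

**Lemma 4.** *Consider the system $(\chi,\mathbf y)'=\mathbf G_\eta(\mathbf y,\alpha_\eta(\chi))$, where $\mathbf G_\eta\to\mathbf G_0$ in $C^1$ as functions of $(\mathbf y,\alpha)$. Let an orbit segment of the $\eta=0$ system have endpoints with $\chi\ne0$, and end transversally on a hypersurface. Suppose that it meets $\chi=0$ finitely often, and that at each such point the $\chi$ component of $\mathbf G_0(\mathbf y,0,0,\lambda)$ is nonzero for all $\lambda\in[0,1]$. Then the maps taking nearby initial points to the hypersurface converge in $C^1$ as $\eta\to0$. The orbit segments converge uniformly.*

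*Proof.* On compact subsets of $\chi<0$, both $e^u$ and $\lambda$ are exponentially small in $1/\eta$, together with their derivatives. On compact subsets of $\chi>0$, $u$ is bounded. So $\alpha_\eta\to\alpha_0$ in $C^1$ away from $\chi=0$, where the usual continuous dependence of solutions applies.

The functions $\alpha_1$ and $\alpha_2$ have derivatives $\lambda$ and $1-\lambda$, which lie in $[0,1]$. They therefore converge uniformly near $\chi=0$ as well. In a thin slab around a crossing, $\chi'$ is thus bounded away from zero, uniformly for small $\eta$.

Take $\chi$ as the independent variable there, so that $d\mathbf y/d\chi=\mathbf F_\eta(\chi,\mathbf y)$. Both $\mathbf F_\eta$ and $\partial_{\mathbf y}\mathbf F_\eta$ are uniformly bounded. For each $\chi\ne0$ they converge uniformly in $\mathbf y$. Apply Gronwall's inequality and dominated convergence to this equation and to its variational equation. The map across the slab then converges in $C^1$. Composing the finitely many pieces proves the lemma. ∎

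*Proof of Lemma 1.* Let $x\to y$ be the arc of the encounter. Take $\eta=T$ and $u=Q_{yx}/T$, and replace $V_{xy}$ by $\chi$. Introduce a time $s$ by $d\tau=(1-\lambda)\,ds$, and include $\tau$ among the variables.

All other reverse links are exponentially small in $C^1$. Up to such errors, $c_{xy}=\pi_{xy}$ and $c_{yx}=\alpha_1/(\alpha_1+Z_y)$. Since $(1-\lambda)\alpha_1/T=\lambda$, Eq. (3) becomes, up to the same errors,

$$\chi'=\pi_{xy}r(p_y,p_x)-\alpha_2,\qquad S_{xy}'=\frac{\lambda\, r(p_x,p_y)}{\alpha_1+Z_y}-(1-\lambda)S_{xy},$$

$$\theta_x'=\frac{\lambda\,\pi_{xy}k(p_y)}{\alpha_1+Z_y}-(1-\lambda)\theta_x,\qquad\theta_y'=\frac{\lambda\,\pi_{xy}k(p_x)}{\alpha_1+Z_y}-(1-\lambda)\theta_y .$$

The derivative of every other variable is $1-\lambda$ times a smooth function of the state and $\alpha_1$. At $\alpha_1=0$ this function is its flight velocity.

Now set $\eta=0$. For $\chi<0$ we recover Eq. (10), with $\chi=Q_{yx}$. For $\chi>0$ the other variables are frozen, including $Z_y$ and $\tau$. The substitutions

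$$d\sigma=\frac{\pi_{xy}\,ds}{\chi+Z_y},\qquad H=\ln\Big(1+\frac{\chi}{Z_y}\Big)$$

then give Eq. (11), with $c_{yx}=1-e^{-H}$.

At both crossings of $\chi=0$, we have $\chi'=\pi_{xy}r(p_y,p_x)$, which is nonzero by regularity. The arrival at $\Sigma'$ is transversal because $\dot\xi_1=-\sqrt\rho$. Lemma 4 applies. ∎

## APPENDIX C: THE LIMIT OF SHARP PULSES

We prove Lemma 3. The passage from $\Sigma$ to $\Sigma'$ has three stages. Write $x=0$ and $y=-h$. By Sec. IV B, near the reference orbit every $\xi_z$ with $z\neq0$ stays above 1 by a fixed margin. Every $V$ other than $V_{xy}$ stays above 0 by a fixed margin.

Let $\mathcal E$ denote any term that is exponentially small in $L$, together with its first derivatives. In particular $\epsilon=\mathcal E$, and $P_z=\mathcal E$ for $z\ne0$.

*First flight.* Apply Lemma 4 to Eq. (10), with $\eta=1/L$, $u=L(1-\xi_0)$ and $d\tau=(1-\lambda)ds$. We have

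$$p_0=\frac{e^{-L}\alpha_1}{1+e^{-L}\alpha_1},\qquad(1-\lambda)P_0=\lambda(1-p_0).$$

The limiting equations are $\chi'=1-\alpha_2$, $S'=-(1-\lambda)S$, $\xi_z'=-(1-\lambda)\xi_z$ for $z\ne0$, and

$$V_{zw}'=(1-\lambda)(h\pi_{zw}-V_{zw})+\lambda h\pi_{zw}\big(\gamma\mathbf 1_{w=0}-\mathbf 1_{z=0}\big).$$

For $\chi<0$ this is Eq. (12). The surface $\chi=0$ is crossed with $\chi'=1$. For $\chi>0$ the variables $V$ change linearly in $\chi$, and $V_{xy}$ reaches zero transversally at $\chi=g$. At that point they have undergone exactly the jumps of the firing rule.

Thus the state at the start of the encounter converges in $C^1$. There $\xi_0=1-(\ln\hat g)/L$, where $\hat g=\alpha_1$ tends to $g$ in $C^1$.

*Encounter.* Put $\zeta=\kappa\sigma/L$ and $\tilde H=\kappa H/(\epsilon L)$. Equation (11) gives

$$\frac{d\xi_x}{d\zeta}=\frac{k(p_y)}\kappa,\qquad\frac{d\xi_y}{d\zeta}=\frac{k(p_x)}\kappa,\qquad\frac{d\tilde H}{d\zeta}=P_x-\frac{k(p_x)}{d}P_y-1,\tag{C1}$$

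together with $dS_{xy}/d\zeta=Lr(p_x,p_y)/(\kappa\pi_{xy})$.

For $\xi_x,\xi_y\ge\frac12$, the first two right sides are $1+\mathcal E$, and the derivative of $S_{xy}$ is $\mathcal E$. On bounded intervals of $\zeta$, both $\xi_x$ and $\xi_y$ therefore increase by $\zeta+\mathcal E$, while $S_{xy}$ changes by $\mathcal E$. It follows that

$$\frac{d\tilde H}{d\zeta}=L\hat g\,e^{-L\zeta}-1+\mathcal E,\qquad\tilde H=\hat g\,(1-e^{-L\zeta})-\zeta+\mathcal E .$$

For large $L$, the derivative of $\tilde H$ is positive on $[0,1/L]$. On $[1/L,\hat g/2]$ we have $\tilde H\ge(\frac12-e^{-1})\hat g+\mathcal E>0$. Beyond $\hat g/2$ the derivative is $-1+\mathcal E$.

So the first positive zero of $\tilde H$ is simple and lies at $\zeta=\hat g+\mathcal E$. The encounter is regular, $\max\tilde H\to g$, and the increments of $\xi_x$ and $\xi_y$ tend to $g$ in $C^1$.

*Second flight.* All $\xi_z$ now exceed 1 by a fixed margin, so Eq. (10) converges to Eq. (12) in $C^1$. The variable $V_{xy}$ leaves zero with positive speed, and the orbit reaches $\Sigma'$ transversally with no further encounter.

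Composing the three stages proves the lemma. ∎
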